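# The Exact Worst-Case Accuracy of Multiplier Methods for Convex Quadratic Penalty Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified augmented Lagrangian method (MALM) of Neuenhofen and Kerrigan minimizes $f+\|c\|^2/(2\omega)$ over a set $\mathcal B$ through subproblems with milder penalty parameters $\omega+\rho_k$. We determine what any method can achieve with $N$ such subproblems, when they are solved exactly, are its only source of information on $f$ and $c$, and may have any dimension.

For convex $f,\mathcal B$ and affine $c$, the least worst-case relative error in the objective is given exactly by a scalar recursion. It lies between $p^2$ and $4p^2$, where $p=\prod_k(1-\sqrt{q_k})$ and $q_k=\omega/(\omega+\rho_k)$. An explicit multiplier update with an averaged output attains it. The matching lower bound uses a linear objective and inconsistent linear constraints on a simplex, and a variant covers randomized methods. On the same convex class, the worst-case error of MALM is exactly $\prod_k(1-q_k)^2$. Without convexity, a deterministic method gains nothing in the worst case from solving more than one subproblem.

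## I. Introduction

### A. Problem Statement

We study the quadratic penalty program

$$\min_{\mathbf x\in\mathcal B}\ \Phi(\mathbf x):=f(\mathbf x)+\frac1{2\omega}\|c(\mathbf x)\|^2,\tag{QPP}$$

where $\omega>0$ is given, the norm is Euclidean, and $c(\mathbf x)=0$ may be inconsistent. Throughout, $\mathcal B\subset\mathbb R^n$ is closed and nonempty, $f$ and $c:\mathbb R^n\to\mathbb R^m$ are continuous, and $f$ has compact sublevel sets in $\mathcal B$. An instance is *convex* if $f$ and $\mathcal B$ are convex and $c$ is affine.

*1) Subproblems:* For a multiplier $\bar\lambda\in\mathbb R^m$ and a parameter $\rho>0$, the subproblem of [1] is

$$\min_{\mathbf x\in\mathcal B}\ f(\mathbf x)-\bar\lambda\cdot c(\mathbf x)+\frac{\|c(\mathbf x)+\omega\bar\lambda\|^2}{2(\omega+\rho)}.\tag{SP}$$

MALM starts from $\lambda_0=0$, computes $\mathbf x_k$ from (SP) with $(\lambda_{k-1},\rho_k)$, and sets

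$$\lambda_k=\lambda_{k-1}-\frac{c(\mathbf x_k)+\omega\lambda_{k-1}}{\omega+\rho_k}.$$

*2) Multiplier Methods:* Fix $N$ and $\rho_1,\dots,\rho_N>0$, and put

$$q_k:=\frac{\omega}{\omega+\rho_k}\in(0,1).$$

A *multiplier method* knows these numbers, $\omega$, $m$ and $\mathcal B$, and calls a solver $N$ times. In call $k$ it chooses any $\bar\lambda$ and any $\rho\ge\rho_k$, depending arbitrarily on earlier answers. It receives a global minimizer $\mathbf x_k$ of (SP), together with $f(\mathbf x_k)$ and $c(\mathbf x_k)$. Ties are broken by a fixed rule that depends only on the set of minimizers. Finally the method returns any point $\hat{\mathbf x}\in\mathcal B$.

*3) Relative Error:* With $\Phi^\star:=\min_{\mathcal B}\Phi$ and $f_{\min}:=\min_{\mathcal B}f$, we measure

$$\operatorname{err}(\mathbf x):=\frac{\Phi(\mathbf x)-\Phi^\star}{\Phi(\mathbf x)-f_{\min}},\qquad \frac00:=0.$$

For $\varepsilon<1$, the bound $\operatorname{err}(\mathbf x)\le\varepsilon$ is equivalent to

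$$\Phi(\mathbf x)-\Phi^\star\le\frac{\varepsilon}{1-\varepsilon}\,(\Phi^\star-f_{\min}).$$

Here $\Phi^\star-f_{\min}$ is the gap between the optimal value and the dual bound given by $\lambda_0=0$. It is finite whether or not the constraints are consistent.

### B. Motivation

Programs of the form (QPP) with small $\omega$ arise from integral penalty transcriptions of optimal control problems. Their direct minimization is badly scaled. The aim of [1] is to replace it by a sequence of subproblems with $\rho\gg\omega$.

The local analysis in [1, Thm. 2] attributes to MALM a gain of $\rho/(\rho+\omega)$ per iteration over the classical augmented Lagrangian method. This factor approaches $1$ in the regime for which MALM is intended. We ask how much of this is due to the update rule and how much is unavoidable.

### C. Literature Review

*1) Modified Augmented Lagrangian Methods:* MALM was introduced for convex quadratic problems in [2] and extended to nonlinear functions and inequality constraints in [1]. On convex instances, Rockafellar's duality [3] identifies it with the proximal point method on a strongly concave dual function. Such methods can be accelerated [4], [5].

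*2) Exact Complexity Results:* For smooth strongly convex minimization, Drori and Taylor [6], [7] found the exact minimax *distance* to the solution. This was extended to composite problems in [8]. Jang, Das Gupta and Ryu [9] gave exact bounds on function values for convex minimization with a proximal oracle, given an initial distance. Kim, Ryu and Das Gupta [10] proved that the method ITEM-f contracts the function value gap by the factor $4(1-\sqrt{\mu/L})^{2N}$.

When applied to the dual of (QPP), these results suggest the rate $(1-\sqrt q)^{2N}$, and we do not claim this order as a discovery. They measure the quality of the multiplier, however. They do not determine the best attainable value of $\Phi$.

*3) Primal Recovery and Certificates:* A primal point bounds the dual optimum, so our question is related to accuracy certificates. Optimal quadratic averaging [11] reduces a certified gap by the factor $1-\sqrt{\mu/L}$ per iteration. Further accelerated certificates appear in [12], and [13] derives certificates under a bound on the initial distance. We know of no earlier exact minimax value for the primal error in (QPP).

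*4) Techniques We Borrow:* Our upper bound is a weighted sum of convexity inequalities, as in performance estimation [14]. Angle parametrizations of optimal coefficients also occur in that literature, for instance in [15]. The staircase shape of our hard instance and the coupling of its consecutive coordinates follow [6]. Resisting oracles go back to [16], and random rotations with bounded queries are used in [17], [18]. The nonconvex example rests on the classical duality gap of augmented Lagrangians [19].

### D. Challenges

The solver reveals primal points, and the output may be any feasible point. A lower bound must therefore control the whole convex hull of the answers, and it must also rule out guessing. The same constant has to come out of the upper bound, for every $N$ and every sequence of penalty parameters.

### E. Contributions

Lemma 1 defines a number $\varepsilon_N$ with

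$$p^2\le\varepsilon_N\le4p^2,\qquad p:=\prod_{k=1}^N(1-\sqrt{q_k}).$$

In the model of Section I-A we prove the following.

1. Algorithm 1 achieves $\operatorname{err}\le\varepsilon_N$ on every convex instance (Theorem 1).
2. No deterministic multiplier method has a smaller worst-case error, already for linear $f,c$ with $n=N+2$ and $m=2N$ (Theorem 3). With unrestricted dimensions, randomization does not help (Theorem 4).
3. The worst-case error of MALM on convex instances is exactly $\prod_k(1-q_k)^2$ (Theorem 2).
4. On general nonconvex instances, the deterministic minimax error is $1-\max_kq_k$ (Proposition 1).

On convex instances, the worst-case error of MALM can thus be divided by a factor between $\frac14\prod_k(1+\sqrt{q_k})^2$ and $\prod_k(1+\sqrt{q_k})^2$, and by no more.

### F. Structure of the Paper

Section II derives the algorithm. Section III analyzes it and MALM. Section IV proves the lower bounds. Section V evaluates the bounds numerically.

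## II. Derivation of the Optimal Multiplier Update

### A. Normalization

Put $y:=\rho\bar\lambda$ and $\sigma:=\omega+\rho$. Up to a constant, the objective of (SP) equals

$$f(\mathbf x)+\frac{\|c(\mathbf x)-y\|^2}{2\sigma}.$$

Dividing $c,y$ by $\sqrt\omega$ and $\rho,\sigma$ by $\omega$ changes neither the minimizers nor $q_k$. In all proofs we therefore take $\omega=1$ and, after adding a constant to $f$, $f_{\min}=0$. Then $\operatorname{err}(\mathbf x)=1-\Phi^\star/\Phi(\mathbf x)$ whenever $\Phi(\mathbf x)>0$, and call $k$ uses some $\sigma\ge1/q_k$.

On a convex instance, $\mathbf x\in\mathcal B$ solves the subproblem if and only if

$$\mathbf x\ \text{ minimizes }\ f-\lambda\cdot c\ \text{ over }\mathcal B,\qquad\text{where }\ \lambda:=\frac{y-c(\mathbf x)}{\sigma}.\tag{OC}$$

This is the first-order optimality condition.

### B. Auxiliary Angles

**Lemma 1 (Angles).** *There are angles $0<\theta_0<\theta_1<\dots<\theta_N=\pi/2$ with*

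$$1-\cos(\theta_k-\theta_{k-1})=q_k(1-\cos\theta_0\cos\theta_k),\qquad k=1,\dots,N.\tag{1}$$

*The number $\varepsilon_N:=\sin^2\theta_0$ satisfies $p^2\le\varepsilon_N\le4p^2$. Moreover,*

$$\sin(\theta_k-\theta_{k-1})\ge\sqrt{q_k}\,\sin\theta_k.\tag{2}$$

*Proof:* For $\theta\in[0,\pi/2]$ define $\alpha_N:=\pi/2$ and

$$\alpha_{k-1}:=\alpha_k-\arccos\big(1-q_k(1-\cos\theta\cos\alpha_k)\big).$$

Then $\alpha_0$ depends continuously on $\theta$. For $\theta=0$, each decrement is smaller than $\alpha_k$, so $\alpha_0>0$. For $\theta=\pi/2$, we have $\alpha_0<\pi/2$. Hence $\alpha_0=\theta$ for some $\theta\in(0,\pi/2)$. For this $\theta$ all decrements are positive, and $\theta_k:=\alpha_k$ solves (1).

Consider the unit vectors $A=(\cos\theta_0,0,\sin\theta_0)$ and $B_k=(\cos\theta_k,\sin\theta_k,0)$. Equation (1) says that

$$\|B_k-B_{k-1}\|=\sqrt{q_k}\,\|B_k-A\|.$$

The triangle inequality gives $\|B_{k-1}-A\|\ge(1-\sqrt{q_k})\|B_k-A\|$. Since $\|B_0-A\|=\sqrt2\sin\theta_0$ and $\|B_N-A\|=\sqrt2$, we obtain $\sin\theta_0\ge p$.

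The right side of (1) is at least $q_k(1-\cos\theta_k)$. With $\beta_k:=\theta_k/2$ this means

$$\sin(\beta_k-\beta_{k-1})\ge\sqrt{q_k}\sin\beta_k.$$

Multiplying by $2\cos(\beta_k-\beta_{k-1})\ge2\cos\beta_k$ gives (2). Dividing by $\sin\beta_k$ instead gives

$$\sqrt{q_k}\le\cos\beta_{k-1}\Big(1-\frac{\tan\beta_{k-1}}{\tan\beta_k}\Big)\le1-\frac{\tan\beta_{k-1}}{\tan\beta_k}.$$

Hence $\tan\beta_0\le p$, and $\sin\theta_0\le2\tan\beta_0\le2p$. ∎

Theorems 1 and 3 apply to any solution of (1), so they also show that the solution is unique.

We use the abbreviations

$$R:=\frac1{\cos^2\theta_0},\qquad t_k:=\frac{\cos\theta_k}{\cos\theta_0},\qquad s_k:=\frac{\sin\theta_k}{\cos\theta_0},\qquad w_k:=R-t_k,\qquad\mu_k:=t_{k-1}-t_k.$$

Then $\varepsilon_N=1-1/R$, $t_0=1$, $t_N=0$ and $w_k>0$. The weights $\mu_1,\dots,\mu_N$ are positive and sum to one. Multiplying (1) by $R$ yields the second of the two identities

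$$s_k^2+t_k^2=R,\qquad q_kw_k=R-t_{k-1}t_k-s_{k-1}s_k.\tag{3}$$

### C. The Algorithm

**Algorithm 1.** Compute the angles of Lemma 1 and set $U_0=z_0=0\in\mathbb R^m$. For $k=1,\dots,N$:

1. Set $y_k:=(t_kU_{k-1}-s_kz_{k-1})/(q_kw_k)$.
2. Compute $\mathbf x_k$ from (SP) with $\bar\lambda=y_k/\rho_k$ and $\rho=\rho_k$.
3. Set $U_k:=U_{k-1}+\mu_k\,c(\mathbf x_k)$ and $z_k:=z_{k-1}+(s_k-s_{k-1})\,c(\mathbf x_k)$.

Return $\hat{\mathbf x}:=\sum_{k=1}^N\mu_k\mathbf x_k$.

### D. Practical Aspects

The angles come from one scalar root search, which can be done by bisection. The method stores two vectors in $\mathbb R^m$ and a running average. Its subproblems have the same form and the same penalty parameters as those of MALM. Unlike MALM, it needs $N$ and the sequence $\rho_k$ in advance.

## III. Convergence Analysis

In this section $u_k:=c(\mathbf x_k)$, $v_k:=f(\mathbf x_k)$, and $\lambda_k:=q_k(y_k-u_k)$ is the multiplier from (OC).

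### A. The Optimal Update

**Theorem 1 (Upper Bound).** *On every convex instance, Algorithm 1 returns $\hat{\mathbf x}$ with $\operatorname{err}(\hat{\mathbf x})\le\varepsilon_N$.*

*Proof:* We must show $\Phi(\hat{\mathbf x})\le R\Phi^\star$. Let $\mathbf x_{N+1}$ be a minimizer of (QPP), with values $u_{N+1},v_{N+1}$. By (OC),

$$v_{k+1}-v_k\ge\lambda_k\cdot(u_{k+1}-u_k),\qquad k=1,\dots,N.$$

Multiply these inequalities by $w_k$, sum them, and add $w_0v_1\ge0$. Since $w_k-w_{k-1}=\mu_k$ and $w_N=R$, the result is

$$Rv_{N+1}-\sum_{k=1}^N\mu_kv_k\ge\sum_{k=1}^Nw_k\lambda_k\cdot(u_{k+1}-u_k).$$

For $k=1,\dots,N+1$ define

$$S_k:=\sum_{j=1}^{k-1}w_j\lambda_j\cdot(u_{j+1}-u_j)+\frac R2\|u_k\|^2-\frac12\|U_{k-1}+t_{k-1}u_k\|^2.$$

Convexity gives $\Phi(\hat{\mathbf x})\le\sum_k\mu_kv_k+\frac12\|U_N\|^2$. Because $t_N=0$, it follows that $R\Phi^\star-\Phi(\hat{\mathbf x})\ge S_{N+1}$. It therefore suffices to prove

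$$S_k=\tfrac12\|s_{k-1}u_k-z_{k-1}\|^2,\qquad k=1,\dots,N+1.\tag{4}$$

For $k=1$, both sides equal $\frac12(R-1)\|u_1\|^2$. Suppose (4) holds for some $k\le N$, and put $\delta:=u_{k+1}-u_k$. We have

$$U_k+t_ku_{k+1}=(U_{k-1}+t_{k-1}u_k)+t_k\delta.$$

Expanding the squares and using $R-t_k^2=s_k^2$ gives

$$S_{k+1}-S_k=G\cdot\delta+\tfrac12s_k^2\|\delta\|^2,\qquad G:=w_k\lambda_k+Ru_k-t_k(U_{k-1}+t_{k-1}u_k).$$

Insert $\lambda_k=q_k(y_k-u_k)$, identity (3), and step 1 of the algorithm:

$$G=q_kw_ky_k-t_kU_{k-1}+s_{k-1}s_ku_k=s_k(s_{k-1}u_k-z_{k-1}).$$

Hence

$$S_{k+1}=\tfrac12\|s_{k-1}u_k-z_{k-1}+s_k\delta\|^2=\tfrac12\|s_ku_{k+1}-z_k\|^2.\qquad∎$$

### B. The Update of MALM

The next result supplies the benchmark. Its proof uses standard estimates for the proximal point method.

**Theorem 2 (Worst Case of MALM).** *On every convex instance, MALM with parameters $\rho_1,\dots,\rho_N$ satisfies*

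$$\operatorname{err}(\mathbf x_N)\le\prod_{k=1}^N(1-q_k)^2.$$

*Equality holds on an instance with $n=m=1$ on which $\mathbf x_1=\dots=\mathbf x_N$, so averaging the iterates does not improve the bound.*

*Proof:* MALM uses $y_k=\rho_k\lambda_{k-1}$, and its updated multiplier is the $\lambda_k$ of (OC). Put

$$r_k:=u_k+\lambda_k=\rho_k(\lambda_{k-1}-\lambda_k),\qquad\kappa_k:=1-q_k,\qquad\pi_k:=\prod_{j=k+1}^N\kappa_j.$$

Let $D(\lambda):=\inf_{\mathcal B}(f-\lambda\cdot c)-\frac12\|\lambda\|^2$. Then $D\le\Phi^\star$ and $D(\lambda_0)=0$. By (OC) and $u_k+\lambda_{k-1}=r_k/\kappa_k$,

$$D(\lambda_k)=\Phi(\mathbf x_k)-\tfrac12\|r_k\|^2,\qquad D(\lambda_{k-1})\le\Phi(\mathbf x_k)-\tfrac12\kappa_k^{-2}\|r_k\|^2.\tag{5}$$

For $k\ge2$, (OC) at steps $k-1$ and $k$ gives $(\lambda_k-\lambda_{k-1})\cdot(u_k-u_{k-1})\ge0$. This is equivalent to $\|r_k\|^2\le\kappa_k\,r_k\cdot r_{k-1}$. Thus $\|r_k\|\le\kappa_k\|r_{k-1}\|$, and so $\|r_k\|\ge\|r_N\|/\pi_k$ for all $k\ge1$. Subtracting the relations in (5) and summing over $k$ gives

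$$D(\lambda_N)\ge\tfrac12\|r_N\|^2\sum_{k=1}^N(\pi_{k-1}^{-2}-\pi_k^{-2})=\tfrac12\|r_N\|^2(\pi_0^{-2}-1).$$

Therefore $\Phi(\mathbf x_N)\ge\frac12\pi_0^{-2}\|r_N\|^2$, while $\Phi(\mathbf x_N)-\Phi^\star\le\frac12\|r_N\|^2$. This proves the bound.

For equality take $\mathcal B=[0,\pi_0]$, $f(x)=(1-\pi_0)x$ and $c(x)=1-x$. By induction, $\mathbf x_k=0$ and $\lambda_k=\prod_{j\le k}\kappa_j-1$. Indeed, $f-\lambda_kc$ has slope $\prod_{j\le k}\kappa_j-\pi_0\ge0$, so (OC) holds at $0$, and the subproblem is strictly convex. Finally, $\Phi(0)=\frac12$ and $\Phi^\star=\Phi(\pi_0)=\frac12(1-\pi_0^2)$. ∎

## IV. Lower Bounds

### A. The Hard Instance

Let $e_1,\dots,e_N\in\mathbb R^m$ be orthonormal. Given numbers $0<a_k<b_k$, put $d_k:=b_k-a_k$. In this section $u_j$ and $v_j$ denote the data

$$u_j:=\sum_{k<j}a_ke_k+b_je_j\quad(j\le N),\qquad u_{N+1}:=\sum_{k\le N}a_ke_k,\qquad v_j:=\sum_{k<j}q_kb_kd_k\quad(j\le N+1).$$

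Put $M:=v_{N+1}+\frac12\|u_{N+1}\|^2>0$.

**Lemma 2 (Choice of the Data).** *There are numbers $0<a_k<b_k$ and $h_k$, independent of the $e_k$, such that $\lambda^\circ:=-\sum_kh_ke_k$ satisfies*

$$\ell_j:=v_j-\lambda^\circ\cdot u_j-\tfrac12\|\lambda^\circ\|^2=RM,\qquad j=1,\dots,N.$$

*Proof:* By (2),

$$\gamma_k:=t_{k-1}-t_k\frac{s_{k-1}}{s_k}=\frac{\sin(\theta_k-\theta_{k-1})}{\cos\theta_0\sin\theta_k}>q_k.$$

We can therefore define positive numbers recursively by

$$b_1:=1,\qquad d_k:=b_k\frac{s_{k-1}}{s_k},\qquad b_{k+1}^2:=\frac{b_kd_k(\gamma_k-q_k)}{\gamma_{k+1}}.$$

Since $0<s_{k-1}<s_k$, the number $a_k:=b_k-d_k$ lies in $(0,b_k)$. Set

$$h_k:=\gamma_kb_k=t_{k-1}b_k-t_kd_k=\mu_kb_k+t_ka_k.$$

For $j<N$, the recursion gives

$$\ell_{j+1}-\ell_j=q_jb_jd_j-d_jh_j+b_{j+1}h_{j+1}=0.$$

Thus $\ell_1,\dots,\ell_N$ have a common value $\ell$. From $\sum_{j>k}\mu_j=t_k$ we get

$$\sum_{j\le N}\mu_ju_j=-\lambda^\circ,\qquad\sum_{j\le N}\mu_jv_j=\sum_kt_kq_kb_kd_k.$$

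Averaging the $\ell_j$ with weights $\mu_j$ therefore shows that $\ell=\sum_k\big(t_kq_kb_kd_k+\frac12h_k^2\big)$. By (3),

$$2(RM-\ell)=\sum_k\Big(2q_kw_kb_kd_k+R(b_k-d_k)^2-(t_{k-1}b_k-t_kd_k)^2\Big)=\sum_k(s_{k-1}b_k-s_kd_k)^2=0.\qquad∎$$

Define $\ell_{N+1}$ by the same formula. Then $\ell_{N+1}\le M<RM$, so $K:=2(RM-\ell_{N+1})$ is positive.

Let $\mathcal B$ be the unit simplex in $\mathbb R^n$ with $n\ge N+2$. Write $x_j$ for the components of $\mathbf x$, and put $\tau(\mathbf x):=\sum_{j>N}x_j$. For an index $J>N$, the hard instance is

$$f(\mathbf x):=\sum_{j\le N}v_jx_j+v_{N+1}\tau(\mathbf x)+K\big(\tau(\mathbf x)-x_J\big),\qquad c(\mathbf x):=\sum_{j\le N}x_ju_j+\tau(\mathbf x)u_{N+1}.\tag{6}$$

Vertex $J$ carries the data $(v_{N+1},u_{N+1})$. The other vertices beyond $N$ are decoys with the same value of $c$ and a larger value of $f$. We have $f_{\min}=0$ and $\Phi^\star\le M$. The constraints are inconsistent, since $c\cdot e_1\ge a_1>0$ on $\mathcal B$.

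We need two properties. First, if $x_J\le\tau(\mathbf x)/2$, then Lemma 2 gives

$$\Phi\ge f-\lambda^\circ\cdot c-\tfrac12\|\lambda^\circ\|^2=(1-\tau)RM+\tau\ell_{N+1}+K(\tau-x_J)\ge RM.\tag{7}$$

Second, for every $\lambda\in\mathbb R^m$ and $k<j\le N+1$,

$$(v_j-\lambda\cdot u_j)-(v_k-\lambda\cdot u_k)\ \ge\ d_k(q_kb_k+\lambda\cdot e_k)-\sum_{i>k}b_i|\lambda\cdot e_i|.\tag{8}$$

This holds because $v_j-v_k\ge q_kb_kd_k$, and because $u_j-u_k$ has component $0$ along $e_i$ for $i<k$, component $-d_k$ along $e_k$, and a component in $[0,b_i]$ along $e_i$ for $i>k$.

### B. Deterministic Methods

**Theorem 3 (Matching Lower Bound).** *Let $m=2N$, and let $\mathcal B$ be the unit simplex in $\mathbb R^{N+2}$. For every deterministic multiplier method there are linear $f,c$, with $c\ne0$ on $\mathcal B$, such that every subproblem has a unique solution and $\operatorname{err}(\hat{\mathbf x})\ge\varepsilon_N$.*

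*Proof:* We build an instance of the form (6) while the method runs. When it makes call $k$ with data $(y_k,\sigma)$, choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and $y_1,\dots,y_k$. This is possible because $m=2N$. It fixes $f$ and $c$ on the face

$$\mathcal F_k:=\{\mathbf x\in\mathcal B: x_j=0\text{ for }j>k\}.$$

Answer with the minimizer $\mathbf x_k$ of the subproblem over $\mathcal F_k$. After the method returns $\hat{\mathbf x}$, let $J\in\{N+1,N+2\}$ index the smaller of its last two components.

We check that each answer is correct for the completed instance. Let $\lambda:=(y_k-c(\mathbf x_k))/\sigma$. By construction, $y_k\perp e_i$ for all $i\ge k$. Hence $\lambda\cdot e_i=0$ for $i>k$, and

$$\lambda\cdot e_k\ge-b_k/\sigma\ge-q_kb_k.$$

By (8), the linear function $f-\lambda\cdot c$ is at least as large at every vertex beyond $k$ as at vertex $k$. By (OC) on $\mathcal F_k$, the point $\mathbf x_k$ minimizes this function over $\mathcal F_k$. It therefore minimizes it over $\mathcal B$, and by (OC) it solves the subproblem on $\mathcal B$.

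The solution is unique. All minimizers have the same value of $c$, by strict convexity of the squared norm. None puts weight on the decoy, since $K>0$. Finally, $u_1,\dots,u_{N+1}$ are affinely independent, because the vectors $u_j-u_{N+1}$ form a triangular system with diagonal entries $d_j>0$.

The choice of $J$ and (7) give $\Phi(\hat{\mathbf x})\ge RM\ge R\Phi^\star$. Hence $\operatorname{err}(\hat{\mathbf x})\ge1-1/R=\varepsilon_N$. ∎

### C. Randomized Methods

On instance (6), a very large random multiplier could expose the last vertex. We prevent this with a slack variable that bounds the multiplier in (OC).

**Theorem 4 (Randomization).** *For every $\delta>0$ there is a probability distribution on convex instances, with common dimensions and a common polyhedron $\mathcal B$, on which every randomized multiplier method has $\operatorname{err}(\hat{\mathbf x})\ge\varepsilon_N-\delta$ with probability at least $1-\delta$.*

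*Proof:* Choose the orthonormal frame $e_1,\dots,e_N$ uniformly at random in $\mathbb R^m$. Independently, choose $J$ uniformly in $\{N+1,\dots,n\}$. Put $L:=\|\lambda^\circ\|$ and $\eta:=\delta RM/N$. Append a free variable $\xi\in\mathbb R^m$, and replace $f,c$ in (6) by

$$f(\mathbf x)+\eta\Big(\sum_{j\le N}(j-1)x_j+N\tau(\mathbf x)\Big)+L\|\xi\|,\qquad c(\mathbf x)+\xi.$$

Then $f_{\min}=0$ and $\Phi^\star\le M+N\eta$. The bound $\Phi\ge RM$ in (7) remains valid, since $L\|\xi\|\ge\lambda^\circ\cdot\xi$.

Consider the *restricted run*, in which call $k$ is answered by minimizing over $\mathcal F_k\times\mathbb R^m$. In this run, $y_k$ depends only on $e_1,\dots,e_{k-1}$ and the random choices of the method. Conditionally on these, each $e_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension greater than $m-N$. By Chebyshev's inequality, for any $\zeta>0$ the event

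$$|y_k\cdot e_i|\le\zeta\|y_k\|\qquad\text{for all }1\le k\le i\le N\tag{9}$$

has probability at least $1-N^2/(\zeta^2(m-N))$.

Assume (9). Let $(\mathbf x,\xi)$ be a restricted minimizer in call $k$, and let $\lambda$ be its multiplier from (OC). Optimality in $\xi$ gives $\|\lambda\|\le L$ and $\xi=\nu\lambda$ for some $\nu\ge0$. Hence

$$(\sigma+\nu)\lambda=y_k-\sum_{j\le k}x_ju_j,\qquad\frac{\|y_k\|}{\sigma+\nu}\le L':=L+\max_j\|u_j\|,$$

where we used $\sigma+\nu\ge1/q_k>1$. With (9), this yields $|\lambda\cdot e_i|\le\zeta L'$ for $i>k$, and $\lambda\cdot e_k\ge-q_kb_k-\zeta L'$.

Fix $\zeta<\eta/(L'\sum_ib_i)$. This choice does not depend on $m$ or $n$. By (8) and the added margin $\eta$, the Lagrangian $f-\lambda\cdot c$ is strictly larger at every vertex beyond $k$ than at vertex $k$. So $(\mathbf x,\xi)$ solves the unrestricted subproblem. All unrestricted solutions have the same value of $c$, hence the same $\lambda$, and so they lie in $\mathcal F_k\times\mathbb R^m$. The two sets of minimizers agree. By induction on $k$, the true run equals the restricted run on the event (9).

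The output of the restricted run is independent of $J$. At most one of its components beyond $N$ exceeds $\tau/2$. Thus, with probability at least

$$1-\frac{N^2}{\zeta^2(m-N)}-\frac1{n-N},$$

the true output satisfies $\Phi\ge RM$. Its relative error is then at least

$$1-\frac{M+N\eta}{RM}=\varepsilon_N-\delta.$$

Taking $m$ and $n$ large completes the proof. ∎

### D. Nonconvex Instances

The geometric decay in Theorems 1 and 2 needs convexity.

**Proposition 1 (Nonconvex Instances).** *Let $\bar q:=\max_kq_k$. On every instance, convex or not, one subproblem with $\bar\lambda=0$ and $\rho=\min_k\rho_k$ gives $\operatorname{err}\le1-\bar q$. Conversely, for every deterministic multiplier method and every $\delta>0$, there are a quadratic $f$ and a linear $c$ on the unit simplex in $\mathbb R^4$ with $\operatorname{err}(\hat{\mathbf x})\ge1-\bar q-\delta$.*

*Proof:* Let $\mathbf x$ minimize $f+\frac{\bar q}2\|c\|^2$ over $\mathcal B$. Since $f\ge0$ on $\mathcal B$,

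$$\bar q\,\Phi(\mathbf x)\le f(\mathbf x)+\tfrac{\bar q}2\|c(\mathbf x)\|^2\le\Phi^\star.$$

This is the first claim.

For the second claim, choose $\kappa\in(\bar q,\bar q+\delta)$. For $I\in\{3,4\}$ let

$$c(\mathbf x):=x_1-x_2,\qquad f(\mathbf x):=\tfrac\kappa2\big(1-c(\mathbf x)^2\big)+2(x_1x_2+x_I).$$

Then $f_{\min}=0$. Because $1/\sigma\le\bar q<\kappa$, each subproblem objective is a strictly concave function of $c\in[-1,1]$ plus a nonnegative term that vanishes at the first two vertices. Its minimizers are among these two vertices, and the answers do not depend on $I$.

Let $I$ index the larger of the last two components of $\hat{\mathbf x}$. At $\hat{\mathbf x}$,

$$1-c^2\le2(x_3+x_4)+4x_1x_2\le4(x_I+x_1x_2),$$

so $\Phi(\hat{\mathbf x})\ge\frac12$. At the remaining vertex, $\Phi=\kappa/2$. Hence $\operatorname{err}(\hat{\mathbf x})\ge1-\kappa$. ∎

## V. Numerical Comparison

The numbers below are evaluations of the proved formulas for convex instances. They are not experiments.

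### A. Two Subproblems

Let $N=2$ and $\rho_1=\rho_2=\omega$. Then (1) gives $\theta_1=\pi/6$ and $\sin\theta_0=1/7$.

MALM uses $\bar\lambda=-c(\mathbf x_1)/(2\omega)$ in the second call, and its worst-case error is $1/16$. Algorithm 1 uses $\bar\lambda=-5c(\mathbf x_1)/(7\omega)$, returns $(\mathbf x_1+7\mathbf x_2)/8$, and has worst-case error $1/49$.

For $\omega=1$, the data of Lemma 2 are $b=(1,\frac27)$ and $a=(\frac57,\frac17)$, with $M=\frac37$ and $RM=\frac7{16}$.

### B. Constant Penalty Parameter

Let $\rho_k=\rho$ and $q=\omega/(\omega+\rho)$. To guarantee $\operatorname{err}\le\varepsilon$, MALM needs exactly $\lceil\ln(1/\varepsilon)/(2\ln(1+\omega/\rho))\rceil$ subproblems. The least number $N^\star$ for any deterministic multiplier method satisfies

$$\frac{\ln(1/\varepsilon)}{2|\ln(1-\sqrt q)|}\le N^\star\le\left\lceil\frac{\ln(4/\varepsilon)}{2|\ln(1-\sqrt q)|}\right\rceil.$$

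For $\varepsilon=10^{-8}$ this gives:

| $\rho/\omega$ | MALM | Optimal method |
|---|---|---|
| $10$ | $97$ | between $26$ and $28$ |
| $10^4$ | about $92{,}100$ | between $917$ and $986$ |

## VI. Conclusions

For convex quadratic penalty programs of unrestricted dimension, $\varepsilon_N=\sin^2\theta_0$ is the exact minimax relative error attainable from $N$ exactly solved augmented Lagrangian subproblems. For $\rho\gg\omega$ and high accuracy, a different multiplier update reduces the worst-case number of subproblems by a factor of about $\sqrt{\rho/\omega}$ compared with MALM. Adaptive updates, milder penalties, arbitrary post-processing and randomization give no further worst-case gain. On general nonconvex instances, a deterministic method can guarantee a small error only if some $\rho_k/\omega$ is small.

These results count subproblems and not inner iterations. The lower bounds do not cover methods that also use derivatives of $f$ and $c$ or the multipliers of the inequality constraints. Algorithm 1 averages its iterates, which relies on $c$ being affine. The exact minimax error remains open when the output must be one of the subproblem solutions.
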